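\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Conditional Diffusion Without the Submersion Assumption:\\
Minimax Rates and a Sard Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for conditional diffusion on manifolds assume that the fiber of data
over a label moves smoothly with the label. In the analysis of \citet{gaur},
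this is the requirement that the projection onto the label be a submersion. No
real-valued label on a closed manifold satisfies it. We determine the
statistical cost of removing it.

Let the data--label pair have a $C^\alpha$ density on a $C^k$ manifold of
dimension $d+q$, and let the label have a bounded density on $\R^q$. The loss is
expected total variation to the conditional law at a fixed stopping time
$t_0>0$. Put $\gamma=k-d-1$. For $\gamma\ge1$, the minimax sample complexity is
\[
\widetilde\Theta\big(\epsilon^{-\Gamma}\big),\qquad
\Gamma=\max\Big\{2+\frac q\alpha,\ \
1+\frac d\gamma+\frac q{\min\{\alpha,\gamma\}}\Big\}.
\]
The first entry is the exponent for submersions, and the second is the cost of
critical points. For $\gamma=0$ no polynomial rate is possible. For $\gamma<0$,
which is exactly the range where Sard's theorem fails, no estimator is uniformly
consistent. The lower bounds hold even when the label law is known and
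infinitely smooth. The upper bound is attained by a reverse diffusion sampler.
\end{abstract}

\section{Introduction}

A conditional diffusion model learns to sample data $X_0$ given a label $Y$ by
reversing a noising process \citep{ho,song}. The label is often a measured
property of the data, such as a reward \citep{yuan}. Statistical theory explains
the success of these models in high dimension through low-dimensional structure:
given $Y=y$, the data lie on a fiber $\mathcal M_y$ of small dimension
\citep{tly,ty,gaur}.

These analyses also require the fibers to form a smooth family. \citet{gaur}
state the requirement geometrically. They place $(X_0,Y)$ on a joint manifold
$\mathcal M$ and assume that the projection onto $Y$ is a submersion with
uniformly controlled charts. This formulation separates two hypotheses,
smoothness of $\mathcal M$ and absence of critical points. The second is
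restrictive. A real-valued label on a closed manifold has a critical point at
its maximum, and it has one wherever the fibers merge or split.

We ask whether the first hypothesis is enough. \emph{If the joint law is smooth
but the label may have critical points, can the conditional law be learned, and
from how many samples?} One might expect no change, since the loss averages over
labels and early stopping smooths the data. In fact the rate can change, and
learning can become impossible.

\paragraph{Main result and scope.}
Write $d$ and $q$ for the fiber and label dimensions, which are $d_x'$ and
$d_y'$ in \citet{gaur}. Let $k$ be the smoothness of the manifold and $\alpha$
that of the density. For a uniform submersion, the stopped conditional law is
learned from $\epsilon^{-2-q/\alpha}$ samples, whatever the value of $d$.
Without that hypothesis, the minimax risk $\mathfrak R_N$ from $N$ samples is
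governed by the \emph{Sard margin} $\gamma=k-d-1$:
\[
\mathfrak R_N=\widetilde\Theta(N^{-1/\Gamma})\quad(\gamma\ge1),\qquad
\mathfrak R_N\gtrsim(\log N)^{-4k}\quad(\gamma=0),\qquad
\mathfrak R_N\gtrsim1\quad(\gamma<0).
\]

The new exponent has a short explanation when $\alpha\ge\gamma$. On a cube of
side $\delta$, the label map is within $\delta^k$ of a polynomial. Its fibers
are stable under this error except over a set of labels of volume about
$\delta^{k+q-1}$. There are $\delta^{-d-q}$ cubes, so the exceptional labels
have total volume $\delta^\gamma$. Error $\epsilon$ therefore requires resolving
the scale $\delta=\epsilon^{1/\gamma}$. At that scale there are $\delta^{-d-q}$
unknowns, and only an $\epsilon$ fraction of the sample bears on them. This
gives $N\approx\epsilon^{-1-(d+q)/\gamma}$.

The result is information-theoretic. The lower bounds apply to every network and
optimizer. The score in the upper bound comes from a minimum-distance rule, and
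we make no claim that gradient training finds it. Table~\ref{tab} compares
settings.

\begin{table}[t]
\centering\small
\caption{Geometric scope of conditional guarantees. The targets differ between
rows.}\label{tab}
\begin{tabular}{lccl}
\toprule
\textbf{Reference}&\textbf{Moving fibers}&\textbf{Critical points}&\textbf{Target and loss}\\
\midrule
\citet{fu}&No&No&Original law, TV\\
\citet{tly}&Yes&No&Original law, $W_1$\\
\citet{ty}&Yes&No&Original law, H\"older metrics\\
\citet{gaur}&Yes&No&Stopped law, TV\\
\midrule
\textbf{This work}&Yes&Yes&Stopped law, TV\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.3em]
\item \textbf{A learnability threshold.} Polynomial rates exist if and only if
$k\ge d+2$. This holds for the stopped law in total variation and for the
original law in Wasserstein distance. In particular, bounded curvature does not
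suffice.
\item \textbf{The minimax exponent.} Above the threshold we prove bounds that
match up to logarithms, for all $d,q\ge1$ and $0<\alpha\le k-1$. Nothing is
assumed about the number or type of critical points.
\item \textbf{Fiber-compatible charts as a conclusion.} We construct such charts
for every $C^k$ label map, away from a small set of labels. The density in each
chart has H\"older norm bounded by its own size. This relative bound is what
yields the sharp exponent.
\end{itemize}

The geometric arguments build on ideas of Whitney, Yomdin, and
Binyamini--Novikov. Appendix~\ref{app:related} says what is borrowed.

\section{Preliminaries and Problem Formulation}

Let $(X_0,Y)\sim P_0$ take values in $\R^{d_x}\times\R^q$. Write
$p_0(\cdot\mid y)$ for the conditional law and $p_Y$ for the density of $Y$. Fix
integers $d,q\ge1$ and $k\ge2$, and a real number $0<\alpha\le k-1$. This is the
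natural range of $\alpha$, because the volume element of a $C^k$ manifold is
$C^{k-1}$.

\paragraph{Forward diffusion and stopped target.}
The forward process is $X_t=e^{-t}X_0+\sigma_t\varepsilon$, where
$\sigma_t^2=1-e^{-2t}$ and $\varepsilon$ is an independent standard Gaussian.
The label is not noised. The target is the law $p_{t_0}(\cdot\mid y)$ of
$X_{t_0}$ given $Y=y$, for a fixed $t_0\in(0,1)$.

\paragraph{Reverse sampler.}
We use one fact about sampling, due to \citet[Theorem 2 and Corollary 1]{benton}
and given in conditional form by \citet{gaur}. Take a data law supported in a
fixed bounded set. Run the exponential-integrator sampler with its exact score,
from $\mathcal N(0,I)$ at time $T\ge1$, on their $K$-step grid. For
$K\gtrsim T+\log(1/t_0)$, the total-variation distance from the output to the
stopped law is at most
\begin{equation}\label{eq:sampler}
Ce^{-T}+C\,\mathrm{poly}(T)\,K^{-1/2}.
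\end{equation}

\paragraph{Minimax risk.}
For a class $\mathcal P$ of joint laws, define
\[
\mathfrak R_N=\inf_{\widehat p}\ \sup_{P_0\in\mathcal P}\
\E\,\E_Y\TV\big(p_{t_0}(\cdot\mid Y),\widehat p(\cdot\mid Y)\big).
\]
The infimum is over all estimators, possibly randomized, based on $N$
independent pairs from $P_0$. An online denoising sample is made from one such
pair and independent noise, so online SGD with budget $N$ is included.

\paragraph{Notation.}
Throughout, $m=d+q$ and $\gamma=k-d-1$. We write $|S|$ for Lebesgue measure,
$g_\#$ for pushforward, and $\|\cdot\|_{C^r}$ for the H\"older norm (the usual
$C^r$ norm when $r$ is an integer). Constants $c,C>0$, including those in
$\asymp$, may depend on $d,q,d_x,k,\alpha,t_0$ and on the radius $H$ below.
Tildes hide logarithmic factors.

\section{Main Results}

\subsection{Distributional and Geometric Assumptions}

\begin{assumption}[Smooth joint law]\label{ass}
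The class $\mathcal P$ consists of the probability laws $P_0$ with the following
two properties.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Joint geometry.} $P_0$ is a sum of at most $H$ patches
$(h,g)_\#(f(z)\,dz)$, where
\[
h:[0,1]^m\to\R^{d_x},\quad g:[0,1]^m\to\R^q,\quad f\ge0,\qquad
\|h\|_{C^k},\ \|g\|_{C^k},\ \|f\|_{C^\alpha}\le H.
\]
\item \textbf{Bounded label density.} $p_Y\le H$.
\end{enumerate}
\end{assumption}

By a partition of unity, the first condition holds for every $C^\alpha$ density
on a compact $m$-dimensional $C^k$ submanifold, for some $H$. It places no
restriction on the rank of $Dg$. The second condition cannot be dropped: without
it the risk stays bounded away from zero for all $k$ and $\alpha$
(Remark~\ref{rem:unbounded}).

\subsection{Minimax Rate for the Stopped Conditional Law}

\begin{theorem}[Sard threshold and minimax exponent]\label{thm:main}
Let $d_x\ge m+1$ and $H\ge H_0(d,q,k,\alpha)$. The following hold for all
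sufficiently large $N$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma\ge1$, then
\[
c\,(\log N)^{-4k}N^{-1/\Gamma}\le\mathfrak R_N\le
C\,(\log N)^{m+3}N^{-1/\Gamma},\qquad
\Gamma=\max\Big\{2+\frac q\alpha,\ 1+\frac d\gamma+\frac q{\alpha\wedge\gamma}\Big\}.
\]
\item If $\gamma=0$, then $\mathfrak R_N\ge c\,(\log N)^{-4k}$.
\item If $\gamma<0$, then $\mathfrak R_N\ge c$.
\end{enumerate}
The upper bound holds for all $d_x$ and $H$. It is attained by the reverse
sampler, run with the score of an estimated conditional law
$\widehat p_0(\cdot\mid y)$ of finite support. The lower bounds hold on a
subclass in which $p_Y$ is one fixed $C^\infty$ density, $X_0$ lies on one fixed
closed manifold, and $Y$ is a function of $X_0$ with bounded $C^k$ norm.
\end{theorem}

Sard's theorem says that the critical values of a $C^k$ map $\R^m\to\R^q$ form a
null set when $\gamma\ge0$ \citep{sard}, and it fails when $\gamma<0$
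\citep{whitney}. Part (iii) turns that failure into a statistical impossibility.
Part (ii) shows that Sard's hypothesis alone gives no polynomial rate.

\subsection{The Cost of Critical Points}

Suppose for comparison that each $g$ is a uniform submersion and each $f$
vanishes near the boundary of its cube. Then the joint density of $(X_{t_0},Y)$
is $C^\alpha$ in $y$, and kernel smoothing in $y$ gives the classical exponent
$2+q/\alpha$ \citep{stone}. Comparing the two entries of $\Gamma$ shows when
this exponent survives.

\begin{corollary}[When critical points are free]
Let $\gamma\ge1$. If $k\le2d$, then $\Gamma>2+q/\alpha$. If $k\ge2d+1$ and
$\alpha\le\gamma$, then $\Gamma=2+q/\alpha$. If $k=d+2$ and $\alpha\ge1$, then
$\Gamma=d+q+1$.
\end{corollary}

Recovering the classical rate thus takes about twice the smoothness in Sard's
theorem. For example, a $C^3$ reward on a surface with a $C^2$ density has
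minimax rate $N^{-1/3}$, against $N^{-2/5}$ for a submersion.

\subsection{Extension to the Original Conditional Data Law}

The clean conditional law is singular, so we compare it in the Wasserstein
distance $W_1$. Let $\mathfrak R_N^{W}$ be the minimax risk for the loss
$\E_YW_1(p_0(\cdot\mid Y),\widehat p(\cdot\mid Y))$.

\begin{corollary}[The threshold for the original law]\label{cor:w}
All lower bounds of Theorem~\ref{thm:main} hold for $\mathfrak R_N^W$. If
$\gamma\ge1$, then $\mathfrak R^W_N\le CN^{-c}$. Hence the original law is
learnable at a polynomial rate if and only if $k\ge d+2$.
\end{corollary}

We do not claim a sharp exponent in Corollary~\ref{cor:w}.

\section{Conclusion}

The submersion hypothesis can be removed from conditional diffusion theory, at
polynomial cost, exactly when the joint manifold has more derivatives than
Sard's theorem requires. For the stopped law the cost is given by $\Gamma$. The
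fiber dimension, which early stopping removes from the exponent for submersions,
returns through the term $d/\gamma$.

Three questions remain. At $\gamma=0$ we have not decided whether the risk tends
to zero. For $\gamma\ge0$ our hard laws have regions of small joint density, so
a positive lower bound on that density may improve the rate. Finally, it is open
whether an efficient training procedure attains $\Gamma$.

\begin{thebibliography}{99}\small
\bibitem[Benton et al.(2024)]{benton} J.~Benton, V.~De~Bortoli, A.~Doucet, and
G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via
stochastic localization. \emph{ICLR}, 2024.
\bibitem[Binyamini and Novikov(2019)]{bn} G.~Binyamini and D.~Novikov. Complex
cellular structures. \emph{Ann.\ of Math.}, 190, 2019.
\bibitem[Brudnyi and Ganzburg(1973)]{bg} Yu.~Brudnyi and M.~Ganzburg. On an
extremal problem for polynomials in $n$ variables. \emph{Math.\ USSR Izv.}, 7, 1973.
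\bibitem[Fu et al.(2024)]{fu} H.~Fu, Z.~Yang, M.~Wang, and M.~Chen. Unveil
conditional diffusion models with classifier-free guidance: a sharp statistical
theory. arXiv:2403.11968.
\bibitem[Gaur et al.(2026)]{gaur} M.~Gaur, P.~Trivedi, S.~Kunapuli, A.~S.~Bedi,
and V.~Aggarwal. Finite-time online sample complexity for conditional diffusion
models. arXiv:2611.01562.
\bibitem[Grinberg(1985)]{grinberg} E.~Grinberg. On the smoothness hypothesis in
Sard's theorem. \emph{Amer.\ Math.\ Monthly}, 92, 1985.
\bibitem[Gromov(1987)]{gromov} M.~Gromov. Entropy, homology and semialgebraic
geometry. \emph{Ast\'erisque}, 145--146, 1987.
\bibitem[Ho et al.(2020)]{ho} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion
probabilistic models. \emph{NeurIPS}, 2020.
\bibitem[Li et al.(2022)]{lnb} M.~Li, M.~Neykov, and S.~Balakrishnan. Minimax
optimal conditional density estimation under total variation smoothness.
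\emph{Electron.\ J.\ Stat.}, 16, 2022.
\bibitem[Martinez et al.(2026)]{mtl} R.~Martinez, R.~Tang, and L.~Lin. A deep
generative approach to stratified learning. arXiv:2604.10650.
\bibitem[Park et al.(2026)]{park} S.~Park, K.-S.~Moon, and H.~Kim. Minimax rates
for conditional generative learning under Wasserstein loss. arXiv:2610.35490.
\bibitem[Sard(1942)]{sard} A.~Sard. The measure of the critical values of
differentiable maps. \emph{Bull.\ Amer.\ Math.\ Soc.}, 48, 1942.
\bibitem[Song et al.(2021)]{song} Y.~Song, J.~Sohl-Dickstein, D.~Kingma,
A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through
stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[Stone(1982)]{stone} C.~Stone. Optimal global rates of convergence for
nonparametric regression. \emph{Ann.\ Statist.}, 10, 1982.
\bibitem[Tang et al.(2025)]{tly} R.~Tang, L.~Lin, and Y.~Yang. Conditional
diffusion models are minimax-optimal and manifold-adaptive for conditional
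distribution estimation. arXiv:2409.20124.
\bibitem[Tang and Yang(2025)]{ty} R.~Tang and Y.~Yang. Minimax optimal rates for
regression on manifolds and distributions. arXiv:2506.07504.
\bibitem[Tsybakov(2009)]{tsybakov} A.~Tsybakov. \emph{Introduction to
Nonparametric Estimation}. Springer, 2009.
\bibitem[Whitney(1935)]{whitney} H.~Whitney. A function not constant on a
connected set of critical points. \emph{Duke Math.\ J.}, 1, 1935.
\bibitem[Yatracos(1985)]{yatracos} Y.~Yatracos. Rates of convergence of minimum
distance estimators and Kolmogorov's entropy. \emph{Ann.\ Statist.}, 13, 1985.
\bibitem[Yomdin(1983)]{y83} Y.~Yomdin. The geometry of critical and
near-critical values of differentiable mappings. \emph{Math.\ Ann.}, 264, 1983.
\bibitem[Yomdin(2008)]{y08} Y.~Yomdin. Analytic reparametrization of
semi-algebraic sets. \emph{J.\ Complexity}, 24, 2008.
\bibitem[Yuan et al.(2023)]{yuan} H.~Yuan, K.~Huang, C.~Ni, M.~Chen, and
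M.~Wang. Reward-directed conditional diffusion: provable distribution estimation
and reward improvement. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

Minimax rates for conditional laws are known when the law depends smoothly on
the label \citep{lnb,fu,park}. The closest results are those of \citet{tly} and
\citet{ty}, who let the support move with the label. The latter paper gives
sharp rates for smooth families of manifolds. Both assume regular
parametrizations of the fibers that vary smoothly with the label, which excludes
critical points. \citet{mtl} study singular supports without conditioning. Our
question comes from the joint-manifold formulation of \citet{gaur}. Their model
allows anisotropic smoothness, curved label spaces and unbounded support, which
we do not treat.

The volume $\delta^\gamma$ of near-critical values, and its derivation by local
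polynomial approximation, are due to \citet{y83}. We need in addition to control
the conditional density over the remaining labels. For this we use a holomorphic
variant of the Yomdin--Gromov parametrization \citep{gromov}. Coverings by
logarithmically many analytic charts, and the use of bounded valence to control
distortion, come from \citet{y08} and \citet{bn}. We claim no novelty for those
ideas. Appendix~\ref{app:supp} proves the version we need, with disjoint
fiber-compatible charts.

The lower bound adapts the example of \citet{whitney}, in the additive form of
\citet{grinberg}. The additional difficulty is to control the label density on
the gaps between plateaus. The estimator is a multiscale version of the rule of
\citet{yatracos}.

\section{Proofs of Intermediate Lemmas}

Call $\phi:[-H,H]^{d_x}\to\R$ a \emph{test function} if $\|\phi\|_{C^k}\le1$.
Define
\[
\pi_\phi(y)=p_Y(y)\,\E[\phi(X_0)\mid Y=y].
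\]
Then $|\pi_\phi|\le H$. The first two lemmas estimate $\pi_\phi$ in $L^1$, with
constants that do not depend on $t_0$. The third prepares the lower bound.

\subsection{Approximation Away from Exceptional Labels}

\begin{lemma}\label{lem:approx}
Let $\gamma\ge1$, $0<\epsilon\le1/3$ and $\ell=\log(1/\epsilon)$. Let
$\delta\in[\epsilon,1]$ be a power of two and $M\ge1$ an integer. There is a
finite family $\mathcal N(\delta,M)$ of pairs $(S,\widetilde\pi)$, with
$S\subset\R^q$ and $\widetilde\pi\in L^1(\R^q)$, such that
\[
|S|\le C\ell^m\delta^\gamma\ \text{ for every pair},\qquad
\log\#\mathcal N(\delta,M)\le C\ell^{m+1}\delta^{-m}M^q.
\]
For every $P_0\in\mathcal P$ and every test function $\phi$, some pair satisfies
\begin{equation}\label{eq:approx}
\int_{R\setminus S}|\pi_\phi-\widetilde\pi|\le
CM^{-\alpha}(|R|+\delta^\alpha)+C\ell^m\epsilon
\qquad\text{for all measurable }R\subset\R^q.
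\end{equation}
\end{lemma}

\begin{proof}
Put $\tau=\delta^{k-1}$ and $\eta=\epsilon^{kq}$, so that
$\eta\le\min\{\epsilon,\tau^q\}$.

\step{Step 1: Polynomial models.}
Cut the domain of each patch into cubes of side $\delta$. Fix one cube $Q$ and
rescale it to $[0,1]^m$, keeping the names $f,g,h$. It carries the measure
$\delta^mf(z)\,dz$. Let $y_Q\in\delta\mathbb Z^q$ be nearest to $g(0)$. Taylor's
theorem and rounding give
\begin{equation}\label{eq:model}
\frac{g-y_Q}{\delta}=\mathsf T+\tau E,\qquad f=W+\delta^\alpha E',\qquad
\|E\|_{C^k},\ \|E'\|_{C^\alpha}\le C_1.
\end{equation}
Here $\mathsf T$ and $W$ are polynomials of degree less than $k$, with bounded
coefficients in $\tau\mathbb Z$ and $\delta^\alpha\mathbb Z$ respectively.

If $W=0$, replace it by $\delta^\alpha$. A $q\times q$ matrix has at most $q$
eigenvalues. So, after adding $j\tau(z_1,\dots,z_q)$ to $\mathsf T$ for some
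$j\in\{0,\dots,q\}$, the determinant of $(\partial_a\mathsf T_b(0))_{a,b\le q}$
is nonzero. Its modulus is then at least $\tau^q\ge\eta$. These changes only
enlarge $C_1$.

For each possible $(\mathsf T,W)$, fix the charts $\Phi$ of
Lemma~\ref{lem:charts}. There are at most $C\ell^m$ of them, and each satisfies
$\mathsf T(\Phi(v,u))=\Psi(v)$. Cauchy's estimates give, on $[-3,3]^m$,
\begin{equation}\label{eq:cauchy}
\begin{gathered}
\|\Phi\|_{C^k}+\|\Psi\|_{C^k}\le C,\qquad
\|(D\Psi)^{-1}\|_{C^k}\le C/|\det D\Psi(0)|,\\
\|\det D\Phi\|_{C^k}\le C|\det D\Phi(0)|,\qquad
\|W\circ\Phi\|_{C^k}\le C|W(\Phi(0))|.
\end{gathered}
\end{equation}

\step{Step 2: The exceptional labels.}
Let $U=\Psi((-1,1)^q)$. Call the chart \emph{thick} if
$|\det D\Psi(0)|\ge K_0\tau$, where $K_0$ is a large constant fixed in Step 3.
The exceptional set of the chart is the closed $C_1\tau$-neighborhood of
$\partial U$, together with $U$ itself if the chart is not thick.

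This set has volume at most $C\tau$. Indeed, $\partial U$ is a Lipschitz image
of the boundary of a cube, and $|U|\le C|\det D\Psi(0)|$. Map it to the original
label coordinates by $y\mapsto y_Q+\delta y$. Let $S$ be the union of these
images over all charts and cubes. Then
\[
|S|\le C\delta^{-m}\ell^m\cdot\delta^q\tau=C\ell^m\delta^\gamma .
\]

\step{Step 3: Straightening the true label map.}
Consider a thick chart. By \eqref{eq:cauchy}, the vector field
$\tau D\Psi(w)^{-1}e$ has $C^k$ norm at most $C/K_0$ as a function of
$w\in[-3,3]^q$ and $|e|\le C_1$. Its time-one flow takes $v\in[-2,2]^q$ to a
point $w$ with $\Psi(w)=\Psi(v)+\tau e$. Substitute $e=E(\Phi(v,u))$. We obtain
a map $w(v,u)$ on $[-2,2]^m$ with
\[
(\mathsf T+\tau E)(\Phi(v,u))=\Psi(w(v,u)),\qquad \|w-v\|_{C^k}\le C/K_0 .
\]
Take $K_0$ large. For each $u$, the map $v\mapsto w(v,u)$ is then a
diffeomorphism onto a set containing $[-1,1]^q$. Its inverse $v(w,u)$ is bounded
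in $C^k$ and satisfies $\det\partial_wv\in[1/2,2]$.

For a function $F$ on $[0,1]^m$ and $w\in[-1,1]^q$, set
\[
A_F(w)=\int_{(-1,1)^d}\big(F\circ\Phi\cdot|\det D\Phi|\big)(v(w,u),u)\,
\det\partial_wv(w,u)\,du .
\]
For a function $A$ on $(-1,1)^q$, let $\mathcal KA$ be the density of the
pushforward of $\delta^mA(w)\,dw$ under $w\mapsto y_Q+\delta\Psi(w)$.

We claim that, outside $S$, the pushforward under $g$ of $\delta^mF\,dz$
restricted to $\Phi((-1,1)^m)$ has density $\mathcal KA_F$ if the chart is
thick, and vanishes otherwise. Work in rescaled labels. The closed
$C_1\tau$-ball around a label $y$ outside $S$ either misses $U$ or lies in $U$.
In the first case no point of $\Phi((-1,1)^m)$ has label $y$. In the second case
the chart is thick, and every solution of $\Psi(w(v,u))=y$ has
$\Psi(v)=y-\tau E\in U$. Hence $v\in(-1,1)^q$, since $\Psi$ is injective. The
claim now follows by the change of variables $v\mapsto w$.

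The charts are disjoint and omit total volume at most $H\eta$. Summing over the
thick charts of all cubes gives
\begin{equation}\label{eq:sum}
\int_{S^c}\Big|\pi_\phi-\sum\mathcal KA_{(\phi\circ h)f}\Big|\le C\eta,\qquad
\sum\mathcal KA_f\le H\ \text{ a.e.\ on }S^c,\qquad
\int_{S^c}\sum\mathcal KA_1\le H .
\end{equation}

\step{Step 4: A relative H\"older bound.}
Since $\alpha\le k-1$, equations \eqref{eq:model} and \eqref{eq:cauchy} give
\[
\|A_{(\phi\circ h)f}\|_{C^\alpha}\le
C\big(|W(\Phi(0))|+\delta^\alpha\big)|\det D\Phi(0)|\le C .
\]
By Lemma~\ref{lem:charts}(c), at every real point of the chart we have
$|W(\Phi(0))|\le2(f\circ\Phi+C_1\delta^\alpha)$ and
$|\det D\Phi(0)|\le2|\det D\Phi|$. Therefore
\begin{equation}\label{eq:rel}
\|A_{(\phi\circ h)f}\|_{C^\alpha}\le C\big(A_f(w)+\delta^\alpha A_1(w)\big)
\qquad\text{for every }w\in[-1,1]^q .
\end{equation}

\step{Step 5: Discretization.}
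Split $[-1,1]^q$ into $M^q$ equal cubes. On each, replace $A_{(\phi\circ h)f}$
by a Taylor polynomial with coefficients rounded to $\eta\mathbb Z$. By
\eqref{eq:rel}, the resulting function $\widetilde A$ satisfies
\[
|A_{(\phi\circ h)f}-\widetilde A|\le CM^{-\alpha}(A_f+\delta^\alpha A_1)+C\eta .
\]
Put $\widetilde\pi=\sum\mathcal K\widetilde A$. There are at most
$C\ell^m\delta^{-m}$ charts, and rounding costs $C\delta^m\eta$ in $L^1$ for
each. Together with \eqref{eq:sum}, this proves \eqref{eq:approx}.

The pair $(S,\widetilde\pi)$ is determined by the triples $(y_Q,\mathsf T,W)$
and the functions $\widetilde A$. There are at most $\epsilon^{-C}$ choices of
triple per cube and $\epsilon^{-CM^q}$ choices of $\widetilde A$ per chart. Let
$\mathcal N(\delta,M)$ consist of all pairs that arise in this way.
\end{proof}

\subsection{Multiscale Minimum-Distance Estimation}

\begin{lemma}\label{lem:est}
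Let $\gamma\ge1$ and let $N$ be large. For each test function $\phi$ there is an
estimator $\widehat\pi_\phi$ such that, for all $P_0\in\mathcal P$,
\[
\E\|\widehat\pi_\phi-\pi_\phi\|_1\le Cr_N,\qquad
r_N:=(\log N)^{m+3}N^{-1/\Gamma}.
\]
\end{lemma}

\begin{proof}
Let $\epsilon=N^{-1/\Gamma}$, $\ell=\log(1/\epsilon)$ and $\delta_j=2^{-j}$. Let
$J\le C\ell$ be the largest integer with $\delta_J^\gamma\ge\epsilon$. For
$0\le j\le J$ put
\[
M_j=\big\lceil(\delta_j^{\alpha\wedge\gamma}/\epsilon)^{1/\alpha}\big\rceil,
\qquad\mathcal N_j=\mathcal N(\delta_j,M_j).
\]

\step{Step 1: Candidates.}
A candidate $\mathbf c$ is a choice of $(S_j,\widetilde\pi_j)\in\mathcal N_j$
for each $j\le J$. It defines
\[
R_0=[-H,H]^q,\qquad R_{j+1}=R_j\cap S_j,\qquad
\pi_{\mathbf c}=\sum_{j=0}^J\widetilde\pi_j\mathbf 1_{R_j\setminus R_{j+1}} .
\]
Thus each label is handled at the first scale at which it is not exceptional.
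For every candidate and every $j\le J+1$ we have
$|R_j|\le v_j:=C\ell^m\delta_j^\gamma$. By Lemma~\ref{lem:approx}, some
candidate $\mathbf c^*$ satisfies
\begin{equation}\label{eq:bias}
\|\pi_{\mathbf c^*}-\pi_\phi\|_1\le
C\sum_{j\le J}\big[M_j^{-\alpha}(v_j+\delta_j^\alpha)+\ell^m\epsilon\big]+Hv_{J+1}
\le C\ell^{m+1}\epsilon .
\end{equation}

\step{Step 2: Selection.}
Let $\psi$ range over the functions
$\operatorname{sign}(\pi_{\mathbf c}-\pi_{\mathbf c'})$. Let $\widehat I(\psi)$
be the sample mean of $\phi(X_0)\psi(Y)$, and put
$\Delta=\max_\psi|\widehat I(\psi)-\int\psi\pi_\phi|$. Choose
$\widehat{\mathbf c}$ to minimize
$\max_\psi|\widehat I(\psi)-\int\psi\pi_{\mathbf c}|$, breaking ties in a fixed
order, and set $\widehat\pi_\phi=\pi_{\widehat{\mathbf c}}$. Testing against the
sign of $\pi_{\widehat{\mathbf c}}-\pi_{\mathbf c^*}$ gives
\begin{equation}\label{eq:yat}
\|\widehat\pi_\phi-\pi_\phi\|_1\le3\|\pi_{\mathbf c^*}-\pi_\phi\|_1+2\Delta .
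\end{equation}

\step{Step 3: Fine scales have small variance.}
For a pair $\mathbf c,\mathbf c'$, let $\bar R_j=R_j\cup R_j'$ and
$\bar R_{J+2}=\emptyset$. Write $\psi=\sum_{j\le J+1}\psi_j$, where
$\psi_j=\psi\mathbf 1_{\bar R_j\setminus\bar R_{j+1}}$. The function $\psi_j$
depends only on the entries of index at most $j$ of the two candidates. It
therefore ranges over at most $e^{2D_j}$ functions, where
$D_j=\sum_{i\le j\wedge J}\log(2\,\#\mathcal N_i)$.

The variable $\phi(X_0)\psi_j(Y)$ is bounded by $1$ and has second moment at
most $2Hv_j$. Bernstein's inequality and a union bound give
\begin{equation}\label{eq:bern}
\E\Delta\le C\sum_{j\le J+1}\Big(\sqrt{v_jD_j/N}+D_j/N\Big).
\end{equation}
Since $v_j$ decreases in $j$,
\[
v_jD_j\le\sum_{i\le J}v_i\log(2\,\#\mathcal N_i)\le C\ell^{2m+2}
\max_{\epsilon^{1/\gamma}\le\delta\le1}
\delta^{\gamma-m}\big(\delta^{\alpha\wedge\gamma}/\epsilon\big)^{q/\alpha}.
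\]
The quantity being maximized is a multiple of a power of $\delta$, so the
maximum is at an endpoint. The endpoint values are $\epsilon^{-q/\alpha}$ and
$\epsilon^{1-d/\gamma-q/(\alpha\wedge\gamma)}$. The larger equals
$\epsilon^{2-\Gamma}=N\epsilon^2$. Also $v_j\ge c\ell^m\epsilon$ for $j\le J+1$.
Hence \eqref{eq:bern} is at most $C\ell^{m+3}\epsilon$. Combine this with
\eqref{eq:bias} and \eqref{eq:yat}.
\end{proof}

\subsection{A Staircase with Controlled Distribution}

Here $\gamma$ may have any sign. Let $n=d+1$ and $b=2^n\ge4$. For an integer
$L\ge3$, define
\[
\delta=2^{-L},\qquad
\lambda=\Big(\max_{0\le l\le L}(l+1)^{4k}2^{\gamma l}\Big)^{-1},\qquad
\mathcal A=\Big\{\sum_{l=1}^L\varepsilon_lb^{-l}:\varepsilon_l\in\{0,1\}\Big\}.
\]
Note that $\lambda\le\min\{1,\delta^\gamma\}$, and that
\begin{equation}\label{eq:lambda}
\lambda=\delta^\gamma(L+1)^{-4k}\ \text{ if }\gamma\ge0,\qquad
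\lambda\ge c\ \text{ if }\gamma<0 .
\end{equation}
Fix a smooth $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$.

\begin{lemma}\label{lem:stair}
There is an increasing $C^\infty$ diffeomorphism $Z$ of $\R$, with
$|Z(u)-u|\le2$ and with $Z'=1$ wherever $|Z|\ge1$, such that:
\begin{enumerate}[label=(\alph*)]
\item $|Z^{(j)}|\le C/\lambda$ for $1\le j\le k$.
\item Within distance $\delta/10$ of each point of $Z^{-1}(\mathcal A)$, the map
$Z$ is affine with slope $1/\bar\rho$, where
$\bar\rho\in[\delta^{-d},3\delta^{-d}]$.
\item The map $G(u)=\sum_{i=1}^n2^{i-1}Z(u_i)$ pushes $\prod_i\chi(Z(u_i))\,du$
forward to a density $p$. On $[1/4,3/4]$, $p$ and each of its derivatives are
bounded independently of $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prescribe the distribution of $Z$ and then invert. Let $\beta$ be the
convolution of $\mathbf 1_{[-1/2,1/2]}$ with a smooth probability density on
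$[-0.05,0.05]$. Then $\beta=1$ on $[-0.45,0.45]$, $\beta=0$ outside
$[-0.55,0.55]$, and the integer translates of $\beta$ sum to $1$. Let
$\beta_l(z)=b^l\beta(b^lz)$, and let $\nu$ be uniform on $\mathcal A$. With
$w_L=1$ and $w_l=l^{-2}$ for $l<L$, set
\[
\xi=\sum_{l=3}^Lw_l\beta_l,\qquad\rho=1+\nu*\xi,\qquad Z^{-1}(z)=\int_0^z\rho .
\]
The function $\nu*\xi$ is supported in $(-1,1)$ and has integral less than $2$.
This gives the first two assertions.

Call two points of $\mathcal A$ \emph{$l$-equivalent} if their first $l$ digits
agree. Each class has $\nu$-mass $2^{-l}$ and diameter at most $b^{-l}/3$.
Distinct classes are at distance at least $2b^{-l}/3$.

\step{Proof of (a).}
Given $z$, let $l\in\{3,\dots,L\}$ be largest with
$\operatorname{dist}(z,\mathcal A)\le0.55\,b^{-l}$. If there is none, then
$\rho=1$ near $z$. Otherwise only the levels $l'\le l$ contribute at $z$, each
through boundedly many classes. Thus
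\[
|\rho^{(i)}(z)|\le Cb^{il}(b/2)^l\quad(i\le k),\qquad
\rho(z)\ge c\,l^{-2}(b/2)^l .
\]
For $l\ge4$, the lower bound holds because a whole $l$-class lies within
$0.45\,b^{-(l-1)}$ of $z$. For $l=3$ it follows from $\rho\ge1$.

The derivative $Z^{(j)}$ is a linear combination of the terms
$\rho^{-j-a}\rho^{(i_1)}\cdots\rho^{(i_a)}$ evaluated at $Z$, where $a<j$ and
$i_1+\dots+i_a=j-1$. Each term is at most $Cl^{4k}b^{-l}2^{jl}\le C/\lambda$.

\step{Proof of (b).}
Let $z$ be within $b^{-L}/10$ of a point of $\mathcal A$. For each $l\le L$, the
$l$-class of that point lies within $0.45\,b^{-l}$ of $z$. All other classes are
farther than $0.55\,b^{-l}$. Hence $\rho(z)=\bar\rho:=1+\sum_lw_l(b/2)^l$. Since
$b/2=2^d$, we have $\bar\rho\in[\delta^{-d},3\delta^{-d}]$ and
$\bar\rho\,b^{-L}\ge\delta$.

\step{Proof of (c).}
The map $Z$ pushes $\chi(Z(u))\,du$ to the density $\chi\rho=\chi+\nu*\xi$. So
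$p$ is the convolution of the dilates of this measure by $1,2,\dots,2^{n-1}$.
Expand the convolution. Every term with a factor $\chi$ is smooth uniformly in
$L$.

Consider the remaining term. The dilates of $\nu$ convolve to the uniform law on
$\{0,b^{-L},\dots,1-b^{-L}\}$, because $\sum_i2^{i-1}\varepsilon_i$ runs once
through the digits in base $b$. Convolving this law with $\xi$ gives a bounded
constant on $[1/8,7/8]$, since the translates of $\beta$ sum to $1$. The
convolution of the other dilates of $\xi$ is supported in $[-1/8,1/8]$. So this
term is a bounded constant on $[1/4,3/4]$.
\end{proof}

\section{Obtaining the Final Result}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:main}}

\step{Step 1: Estimate the joint density.}
Let $\phi_x(a)$ be the density at $x$ of
$\mathcal N(e^{-t_0}a,\sigma_{t_0}^2I)$. The joint density of $(X_{t_0},Y)$ is
$\pi(x,y)=\pi_{\phi_x}(y)$. Let $\Lambda(x)$ be the $C^k$ norm of $\phi_x$ on
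$[-H,H]^{d_x}$. Gaussian decay gives $\int\Lambda\le Ct_0^{-(k+d_x)/2}$.

Put $\widehat\pi(x,\cdot)=\Lambda(x)\widehat\pi_{\phi_x/\Lambda(x)}$. This is
jointly measurable, since the finite list of candidates does not depend on $x$.
Lemma~\ref{lem:est} and Fubini's theorem give
$\E\|\widehat\pi-\pi\|_1\le Ct_0^{-(k+d_x)/2}r_N$.

\step{Step 2: Project onto stopped laws.}
Enumerate the nonzero, finitely supported positive measures $\mu$ on
$[-H,H]^{d_x}$ with rational atoms and weights. Write
$\pi^\mu(x)=\int\phi_x\,d\mu$. For each $y$, let $\mu_y$ be the first measure
for which $\|\pi^\mu-\widehat\pi(\cdot,y)\|_1$ is within $1/N$ of its infimum.
Since $\pi(\cdot,y)$ is an $L^1$ limit of functions $\pi^\mu$,
\[
\|\pi^{\mu_y}-\pi(\cdot,y)\|_1\le2\|\widehat\pi(\cdot,y)-\pi(\cdot,y)\|_1+1/N .
\]
Let $\widehat p_0(\cdot\mid y)$ be $\mu_y$ normalized to mass one, and let
$\widehat p_{t_0}(\cdot\mid y)$ be its stopped law. Rescaling $\pi^{\mu_y}$ to
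mass $p_Y(y)$ at most doubles its $L^1$ distance to $\pi(\cdot,y)$. Therefore
\[
p_Y(y)\TV\big(p_{t_0}(\cdot\mid y),\widehat p_{t_0}(\cdot\mid y)\big)\le
\|\pi^{\mu_y}-\pi(\cdot,y)\|_1 .
\]
Integrating over $y\in[-H,H]^q$ gives, with $C$ independent of $t_0$,
\begin{equation}\label{eq:upper}
\E\,\E_Y\TV\big(p_{t_0}(\cdot\mid Y),\widehat p_{t_0}(\cdot\mid Y)\big)\le
Ct_0^{-(k+d_x)/2}r_N .
\end{equation}

\step{Step 3: Sample.}
The noised versions of $\widehat p_0(\cdot\mid y)$ are finite Gaussian mixtures,
so their scores are explicit. Run the reverse sampler with these scores,
$T=\log N$ and $K=N$. The additional error \eqref{eq:sampler} is
$\widetilde O(N^{-1/2})$, which is negligible because $\Gamma>2$.\qed

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:main}}\label{sec:lower}

We use three patches indexed by $\iota\in\{+1,-1,0\}$. Each has coordinates
$(u,u')\in\R^n\times\R^{q-1}$ in the cube $[-5,5]^m$, which rescales to the unit
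cube. On patch $\iota$ the data point is $X_0=(u,u',\iota)$, padded with zeros.
These three parallel cubes lie in a fixed smooth closed hypersurface of
$\R^{m+1}$, to which the label maps below extend by a cutoff.

\step{Step 1: A base law with a fixed label density.}
Fix a smooth probability density $p_*$ supported in $[-2,2]$ that is a positive
constant on $[-1,1]$. Fix a smooth $\kappa\ge0$ supported in $(1/4,3/4)$ that is
a positive constant on $[0.3,0.7]$. By Lemma~\ref{lem:stair}(c), we may take
$\kappa$ so small that $2\kappa p\le p_*$ for all $L$. On both patches $\pm1$,
set
\[
g=(\lambda G(u),u'),\qquad
f=\lambda\,\kappa(G(u))\prod_{i\le n}\chi(Z(u_i))\prod_{i<q}p_*(u_i').
\]
Then $\|g\|_{C^k}\le C$ by Lemma~\ref{lem:stair}(a). The function $f/\lambda$ is
a fixed smooth function of $(Z(u_1),\dots,Z(u_n),u')$. For fixed smooth $F$ and
uniformly bounded $Z$, the chain rule and interpolation of derivatives give
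$\|F\circ Z\|_{C^k}\le C(1+\|Z\|_{C^k})$. Hence $\|f\|_{C^k}\le C$. Each of the
two patches contributes the label density
$(\kappa p)(y_1/\lambda)\prod_{i\ge2}p_*(y_i)$.

On patch $0$, set $g_0=(u_1^{2k+1},u')$ and
\[
f_0=(2k+1)u_1^{2k}\big[p_*(u_1^{2k+1})-2(\kappa p)(u_1^{2k+1}/\lambda)\big]
\prod_{2\le i\le n}p_*(u_i)\prod_{i<q}p_*(u'_i).
\]
This is nonnegative, since $\lambda\le1$ and $p_*$ is constant on $[0,1]$. With
$\varsigma=\lambda^{1/(2k+1)}$, the factor that depends on $\lambda$ has the
form $\varsigma^{2k}F(u_1/\varsigma)$ with $\|F\|_{C^k}\le C$. So
$\|f_0\|_{C^k}\le C$. The three label densities add up to $p_*^{\otimes q}$.

\step{Step 2: Boxes with disjoint labels.}
For $\mathbf a\in\mathcal A^n$, the numbers $y_{\mathbf a}=\sum_i2^{i-1}a_i$ are
the distinct multiples of $b^{-L}$ in $[0,1)$. Keep those in $[1/3,2/3]$. There
are $\asymp\delta^{-d-1}$ of them. For each, let $\bar u_i=Z^{-1}(a_i)$ and use
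the volume-preserving coordinates
\[
t=\sum_i2^{i-1}(u_i-\bar u_i),\qquad\widetilde u=(u_i-\bar u_i)_{2\le i\le n}.
\]
Let $c_1=1/(10b)$, and consider the slab where
$|t|,|\widetilde u|_\infty\le c_1\delta$ and $|u'|_\infty\le1$. There
$|u_i-\bar u_i|\le\delta/10$ for all $i$. By Lemma~\ref{lem:stair}(b),
$G=y_{\mathbf a}+t/\bar\rho$ on the slab, with $|t/\bar\rho|\le c_1b^{-L}$.
Hence different slabs have disjoint sets of labels, and $f$ is a constant of
order $\lambda$ on them.

Given $0<r\le c_1\delta$, place $\asymp\delta r^{-q}$ disjoint cubes of side $r$
in the $(t,u')$-range of each slab. Their products with
$\{|\widetilde u|_\infty\le c_1\delta\}$ are boxes $B_1,\dots,B_J$. The label
sets $\Omega_j=g(B_j)$ are disjoint. The common mass $\mathfrak m=\int_{B_j}f$
of the boxes satisfies
\begin{equation}\label{eq:mass}
\mathfrak m\asymp\lambda\delta^dr^q,\qquad J\mathfrak m\asymp\lambda .
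\end{equation}

\step{Step 3: Two ways to hide a bit in each box.}
Fix a nonzero, nonnegative smooth bump. Let $\theta_j$ be $r$ times its
coordinatewise rescaling to the interior of $B_j$. Take the bump small enough
that $|\partial_t\theta_j|\le1/2$. For $\omega\in\{\pm1\}^J$, put
$\theta_\omega=\sum_j\omega_j\theta_j$. Define $P_\omega$ by changing the
patches $\iota=\pm1$ in one of two ways.
\begin{itemize}[leftmargin=1.3em]
\item \emph{Type I changes the density.} For an amplitude $a\in(0,1]$, replace
$f$ by $f\cdot(1+\iota a\,\partial_t\theta_\omega)$. The change has $C^\alpha$
norm at most $C\lambda ar^{-\alpha}$.
\item \emph{Type II changes the label map.} Take $r=c_1\delta$ and $a=1$. Let
$\Xi_\iota$ replace $t$ by $t+\iota\theta_\omega$ and fix the other coordinates.
It is a diffeomorphism that preserves each box and is the identity elsewhere.
Replace $g$ by $g\circ\Xi_\iota^{-1}$. On each box $g$ is affine with $t$-slope
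$\lambda/\bar\rho$, and $\Xi_\iota$ is a $\delta$-rescaling of one of two fixed
maps. So the change has $C^k$ norm at most
$C\lambda\delta^{d}\delta^{1-k}=C\lambda\delta^{-\gamma}\le C$.
\end{itemize}
In Type II, $\Xi_\iota^{-1}$ pushes Lebesgue measure to the density
$1+\iota\,\partial_t\theta_\omega$. In both types, therefore, the label density
of patch $\iota$ changes by $\iota a\sum_j\omega_j\psi_j$, where $\psi_j$ is the
density of $g_\#(f\,\partial_t\theta_j)$. This function is supported in
$\Omega_j$, and
\[
\|\psi_j\|_1\asymp\lambda\int\Big|\partial_t\!\int\theta_j\,d\widetilde u\Big|\,dt\,du'
\asymp\mathfrak m .
\]
The two changes cancel, so $p_Y=p_*^{\otimes q}$ for all $\omega$. Thus
$P_\omega\in\mathcal P$ for $H\ge H_0$, provided that $\lambda ar^{-\alpha}\le C$
in Type I.

\step{Step 4: Reduction to testing.}
Flipping $\omega_j$ changes $P_\omega$ only on the two copies of $B_j$. The
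squared Hellinger distance between the two laws is at most $Ca^2\mathfrak m$. In
Type I this follows from the density ratio. In Type II it follows from the mass
of the boxes. If $Na^2\mathfrak m$ is below a small constant, the $N$-sample
laws are within $1/2$ in total variation. Assouad's lemma
\citep[Theorem 2.12]{tsybakov} then says that every estimator of $\omega$ has
expected Hamming error at least $J/4$ for some $\omega$.

Let $\varphi(x)$ be the coordinate $x_{m+1}$ clipped to $[-1,1]$. By symmetry,
$\E[\varphi(X_{t_0})\mid X_0]=c_0\iota$ for some $c_0=c_0(t_0)>0$. Hence
\[
F_\omega(y):=p_Y(y)\int\varphi\,dp_{t_0}(\cdot\mid y)=2c_0a\sum_j\omega_j\psi_j(y).
\]
Given an estimator $\widehat p$, define $\widehat F$ in the same way. Its loss
is at least $\frac12\|\widehat F-F_\omega\|_1$. Estimate $\omega_j$ by the
nearer of $\pm2c_0a\psi_j$ to $\widehat F$ in $L^1(\Omega_j)$. Each wrong bit
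contributes at least $2c_0a\|\psi_j\|_1$ to $\|\widehat F-F_\omega\|_1$. By
\eqref{eq:mass},
\begin{equation}\label{eq:assouad}
Na^2\lambda\delta^dr^q\le c\quad\Longrightarrow\quad\mathfrak R_N\ge c'a\lambda .
\end{equation}

\step{Step 5: Choice of scales.}
We apply \eqref{eq:assouad} three times.

First use Type II, with the least $L\ge3$ such that
$N\delta^{m+\max\{\gamma,0\}}\le c$. Then $L\le C\log N$ and
$\mathfrak R_N\ge c'\lambda$. By \eqref{eq:lambda}, this proves (ii) and (iii).
For $\gamma\ge1$ it gives
\[
\mathfrak R_N\ge c(\log N)^{-4k}N^{-1/(1+d/\gamma+q/\gamma)} .
\]

Next suppose $\alpha<\gamma$. Use Type I with $a=1$ and
$r=c_1\delta^{\gamma/\alpha}$, so that $\lambda r^{-\alpha}\le C$. Take the
least $L\ge3$ with $N\delta^{\gamma+d+q\gamma/\alpha}\le c$. This gives
\[
\mathfrak R_N\ge c(\log N)^{-4k}N^{-1/(1+d/\gamma+q/\alpha)} .
\]

Finally use Type I with $L=3$, $r=cN^{-1/(2\alpha+q)}$ and $a=r^\alpha$. This
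gives $\mathfrak R_N\ge cN^{-1/(2+q/\alpha)}$. The three bounds together prove
the lower bound in (i).\qed

\begin{remark}[The label density must be controlled]\label{rem:unbounded}
In Type II, delete patch $0$ and take $f$ proportional to
$\prod\chi(Z(u_i))\prod p_*(u_i')$. This is smooth uniformly in $L$, because
$Z'=1$ wherever $|Z|\ge1$. The label law still does not depend on $\omega$, and
now $\mathfrak m\asymp\delta^m$ and $J\mathfrak m\asymp1$. Step 4 then gives a
constant lower bound, for every $k$ and $\alpha$, over the laws satisfying only
the first condition of Assumption~\ref{ass}.
\end{remark}

\section{Extension: Wasserstein Guarantee for the Original Data Law}

\begin{proof}[Proof of Corollary~\ref{cor:w}]
The function $\varphi$ in Appendix~\ref{sec:lower} is $1$-Lipschitz and
satisfies $\varphi(X_0)=\iota$. So the same argument, with $c_0=1$, proves the
lower bounds for $W_1$.

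For the upper bound, construct $\widehat p_0$ with a stopping time $t\in(0,1)$
in place of $t_0$. Both $p_0(\cdot\mid y)$ and $\widehat p_0(\cdot\mid y)$ have
bounded support, so noising moves each by at most $C\sqrt t$ in $W_1$. By
Cauchy--Schwarz and bounded second moments,
\[
W_1(p_t,\widehat p_t)\le\int|x|\,|p_t-\widehat p_t|\,dx\le
C\sqrt{\TV(p_t,\widehat p_t)} .
\]
By \eqref{eq:upper} and Jensen's inequality,
$\mathfrak R_N^W\le C\sqrt t+C(t^{-(k+d_x)/2}r_N)^{1/2}$. Choosing
$t=r_N^{2/(k+d_x+2)}$ gives $\mathfrak R^W_N\le Cr_N^{1/(k+d_x+2)}$.
\end{proof}

\section{Supplementary Lemmas}\label{app:supp}

Let $\D_R^n\subset\mathbb C^n$ be the open polydisc of radius $R$. Call a
holomorphic map on $\D_R^n$ \emph{tame} if its graph is semialgebraic of bounded
complexity. The bound may depend on dimensions and degrees, but not on $R$, on
$\eta$, or on any real coefficients. By the Tarski--Seidenberg theorem and cell
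decomposition, tameness is preserved by a bounded number of arithmetic
operations, compositions, derivatives, and choices of holomorphic branches of
algebraic functions of bounded degree.

\begin{lemma}[Distortion bound]\label{lem:harnack}
If $F:\D_R^n\to\mathbb C$ is tame and has no zeros, then
$|\log(F(v)/F(0))|\le C|v|_\infty/R$ for $|v|_\infty\le R/2$. The constant
depends only on the complexity bound.
\end{lemma}

\begin{proof}
Restrict $F$ to a complex line through $0$ and rescale to the unit disc. If the
restriction is not constant, its fibers are discrete semialgebraic sets. So it
takes each value at most $D$ times, with $D$ bounded. The image of $\log F$ then
contains no disc of radius greater than $\pi D$, since such a disc contains
$D+1$ points congruent modulo $2\pi i$. Bloch's theorem says that the image of a
disc of radius $\varrho$ centered at $\zeta$, under a holomorphic function $A$,
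contains a disc of radius $c\varrho|A'(\zeta)|$. Hence $|(\log F)'|\le CD$ on
the disc of radius $1/2$.
\end{proof}

\begin{lemma}[Disjoint triangular cells]\label{lem:cells}
Let $\Pi\ne0$ be a real polynomial of degree at most $D$ in $n$ variables. Let
$R\ge2$ and $0<\eta\le1/2$. There are at most $C\log^n(1/\eta)$ tame maps
$\Theta:\D_R^n\to\mathbb C^n$, real on real points, such that:
\begin{enumerate}[label=(\alph*)]
\item $\Theta_i(v)=a_i(v_1,\dots,v_{i-1})+b_i(v_1,\dots,v_{i-1})\,v_i$, and
neither $b_i$ nor $\Pi\circ\Theta$ has a zero.
\item The sets $\Theta((-1,1)^n)$ are disjoint subsets of $[0,1]^n$ and cover it
up to measure $C\eta$.
\end{enumerate}
Here $C$ depends only on $n$, $D$ and $R$.
\end{lemma}

\begin{proof}
We use induction on $n$. The case $n=0$ is trivial.

\step{Step 1: The roots move almost rigidly.}
Replace $\Pi$ by the squarefree part of $z_n(1-z_n)\Pi$. Let $\Pi'\neq0$ be the
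product of its leading coefficient and its discriminant with respect to $z_n$.
Apply the induction hypothesis to $\Pi'$ with a large radius $R'$, and fix one
of the resulting maps $\Theta'$.

The roots $\zeta(v')$ of $\Pi(\Theta'(v'),\cdot)$ are distinct at each point and
are tame functions on $\D_{R'}^{n-1}$. They include the constants $0$ and $1$.
If $\zeta$ is a root, so is $\zeta^*(v')=\overline{\zeta(\overline{v'})}$. Write
$\Delta F=F(v')-F(0)$ and $\vartheta=1/(200R)$. By Lemma~\ref{lem:harnack}, we
may choose $R'=R'(n,D,R)$ so that any two roots satisfy
\begin{equation}\label{eq:rigid}
|\Delta(\zeta-\zeta')|\le\vartheta|\zeta(0)-\zeta'(0)|
\qquad\text{on }\D_R^{n-1}.
\end{equation}

\step{Step 2: Decompose the central fiber.}
Let $\varrho(e)=\min_\zeta|e-\zeta(0)|$. Take the maximal dyadic intervals
$I\subset[0,1]$ with $10R|I|\le\min_I\varrho$. They tile the complement of the
real roots in $[0,1]$. Maximality gives $\max_I\varrho\le22R|I|$. So there are
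at most $C$ intervals of each length, and they accumulate only at real roots.

For each endpoint $e$, choose a root $\zeta_e$ with $\zeta_e(0)$ nearest to $e$.
Let the endpoint move with that root:
\[
e(v')=e+\tfrac12\Delta(\zeta_e+\zeta_e^*).
\]
This is real for real $v'$. For any root $\zeta$, both $\zeta_e(0)$ and
$\zeta_e^*(0)$ lie within $2|e-\zeta(0)|$ of $\zeta(0)$. So \eqref{eq:rigid}
gives
\begin{equation}\label{eq:anchor}
|\Delta(e-\zeta)|\le2\vartheta|e-\zeta(0)| .
\end{equation}
Let $I=[e,e']$. Applying \eqref{eq:anchor} to both endpoints with
$\zeta=\zeta_e$ gives
\begin{equation}\label{eq:length}
|\Delta(e'-e)|\le2\vartheta(2\varrho(e)+|I|)\le|I|/2 .
\end{equation}

\step{Step 3: The cells.}
Define $\Theta=(\Theta',\Theta_n)$ by
\[
\Theta_n(v',v_n)=e(v')+\tfrac12\big(e'(v')-e(v')\big)(1+v_n).
\]
By \eqref{eq:length}, $b_n$ has no zero, and
$|\Theta_n-e(v')|\le(1+R)|I|\le\varrho(e)/5$. By \eqref{eq:anchor},
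$|e(v')-\zeta(v')|\ge\varrho(e)/2$ for every root. This proves (a).

Now let $v'$ be real. If $\zeta(0)$ is real, then $\zeta^*=\zeta$, and
$e(v')\to\zeta(v')$ as $e\to\zeta(0)$. By \eqref{eq:length}, the moved endpoints
between two consecutive real roots remain increasing. Since the roots $0$ and $1$
do not move, the moved intervals tile $[0,1]$ up to a countable set.

Keep the intervals with $|I|\ge\eta$. There are at most $C\log(1/\eta)$ of them.
By \eqref{eq:length}, the others have total moved length at most $C\eta$.
Fubini's theorem gives (b).
\end{proof}

\begin{lemma}[Fiber-compatible charts for polynomial maps]\label{lem:charts}
Let $\mathsf T:\R^m\to\R^q$ and $W:\R^m\to\R$ be polynomials of degree at most
$k$, with $W\neq0$. Suppose the coefficients of $\mathsf T$ are bounded by
$C_0$, and $|\det(\partial_a\mathsf T_b(0))_{a,b\le q}|\ge\eta$, where
$0<\eta\le1/2$. There are at most $C\log^m(1/\eta)$ injective holomorphic maps
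$\Phi:\D_4^m\to\mathbb C^m$, bounded by $C$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\Phi$ maps $(-4,4)^m$ into $(0,1)^m$. The sets $\Phi((-1,1)^m)$ are
disjoint and cover $[0,1]^m$ up to measure $\eta$.
\item $\mathsf T(\Phi(v,u))=\Psi(v)$ for $(v,u)\in\D_4^q\times\D_4^d$, where
$\Psi$ is injective and bounded by $C$.
\item Each of $|\det D\Phi|$, $|\det D\Psi|$ and $|W\circ\Phi|$ stays within a
factor $2$ of its value at $0$, which is nonzero.
\end{enumerate}
Here $C$ depends only on $m$, $k$ and $C_0$.
\end{lemma}

\begin{proof}
Let $G(z)=(\mathsf T(z),z_{q+1},\dots,z_m)$. Its Jacobian determinant is a
nonzero polynomial, so its components are algebraically independent.

\step{Step 1: Remove a hypersurface.}
Let $F$ be one of the polynomials $z_i$, $1-z_i$, $W$ and $\det DG$. Counting
monomials gives a nontrivial real relation $\sum_jA_j(G)F^j=0$ of bounded
degree. After dividing by a power of $F$, we may assume $A_0\ne0$. By algebraic
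independence, the relation has positive degree in $F$. Let $\Pi$ be the product,
over all these $F$, of $A_0$ and the leading coefficient.

None of the polynomials $F$ vanishes on $G^{-1}\{\Pi\ne0\}\subset\mathbb C^m$.
Over compact subsets of $\{\Pi\neq0\}$ the coordinates $z_i$ are bounded. Thus
$G$ is a proper local biholomorphism over $\{\Pi\ne0\}$. It is therefore a
covering, and the relations for the $z_i$ bound its number of sheets.

\step{Step 2: Lift the cells.}
Apply Lemma~\ref{lem:cells} to $\Pi$, after rescaling, on a fixed cube
containing $G([0,1]^m)$. Use a large constant radius $R$ and a tolerance $\eta'$
chosen below. Each $\Theta$ is injective and has boundedly many tame lifts
$\Phi$ with $G\circ\Phi=\Theta$. Distinct lifts have disjoint images. Keep those
with $\Phi(0)\in(0,1)^m$.

By uniqueness of lifts, a lift that is real at one real point is real at all
real points. Its coordinates never equal $0$ or $1$. So the kept lifts map all
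real points into $(0,1)^m$, and the others map no real point into $[0,1]^m$. The
sets $\Phi((-1,1)^m)$ therefore partition the part of $[0,1]^m$ that $G$ maps
into the cells.

The first $q$ components of $\Theta$ depend only on $v$ and form an injective
map $\Psi$. The functions $\Phi_i$, $\det D\Phi$, $\det D\Psi$ and $W\circ\Phi$
are tame and have no zeros. For $R$ large, Lemma~\ref{lem:harnack} gives (c) and
$|\Phi_i|\le2$ on $\D_4^m$. The latter bound also bounds $\Psi$, which proves
(b).

\step{Step 3: The uncovered set.}
The map $G$ sends the uncovered set into a set of measure $C\eta'$, with bounded
multiplicity almost everywhere. By the area formula, the part of the uncovered
set where $|\det DG|>\sqrt{\eta'}$ has measure at most $C\sqrt{\eta'}$.

For the rest we use the Remez inequality of \citet{bg}: a nonzero polynomial $F$
of degree at most $D$ on $[0,1]^m$ satisfies
$|\{|F|\le t\}|\le C(t/\sup|F|)^{1/D}$. Since $|\det DG(0)|\ge\eta$, the set
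$\{|\det DG|\le\sqrt{\eta'}\}$ has measure at most
$C(\sqrt{\eta'}/\eta)^{1/(km)}$. Taking $\eta'=c\,\eta^{2km+2}$ proves (a) and
the bound on the number of charts.
\end{proof}

\end{document}
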